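# The Exact Lipschitz Constant of Morse-Smale Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of a function $f$ divides its domain into basins of attraction. Chen, Genovese and Wasserman showed that the boundary of these basins moves by $O(\|\nabla\tilde f-\nabla f\|_\infty)$ when $f$ is a Morse function satisfying a pointwise curvature condition and $\tilde f$ is close to $f$ in three derivatives. We determine when such a bound holds and what its constant is. To every $C^3$ function we attach a condition number $\kappa(f)$, an integral of the linearized flow along normals to the boundary. On any convex open class of functions, the best Lipschitz constant of the boundary in Hausdorff distance equals the supremum of $\kappa$. This requires no Morse condition, no transversality and no smallness of the perturbation. We also prove the linear rate, with sharp constant, under a hypothesis on $f$ alone that is strictly weaker than the Morse-Smale condition.

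## 1. Introduction

Let $f$ be a density or a regression function on a compact domain $\mathbb K\subset\mathbb R^d$. Following the gradient uphill assigns almost every point to a mode, and the remaining points form a set $B$ that separates the basins. In practice we see only the corresponding set $\tilde B$ of an estimate $\tilde f$. We want to know how far apart the two sets are.

Theorem 1 of Chen, Genovese and Wasserman (2017), hereafter CGW, states that
$$\mathsf{Haus}(B,\tilde B)=O(\|\nabla\tilde f-\nabla f\|_\infty).\tag{1}$$
It assumes that $f$ is a Morse function and that $\tilde f-f$ is small in $C^3$. It also assumes a condition (D): at every point of $B$, the Hessian is uniformly positive in the directions orthogonal to the descending manifold through that point. We show that (1) is governed by a single number $\kappa(f)$, which measures the repulsion from $B$ accumulated along whole flow lines.

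*Main results.*

1. *The exact Lipschitz constant (Theorem 1).* For any two functions in the class of Section 2, which allows degenerate critical points,
$$\mathsf{Haus}(B,\tilde B)\le \sup_{0\le s\le1}\kappa\big((1-s)f+s\tilde f\big)\,\|\nabla\tilde f-\nabla f\|_\infty .$$
The constant $\kappa(f)$ cannot be improved at any $f$. So the boundary is a locally Lipschitz function of the gradient if and only if $\kappa$ is locally bounded.

2. *A hypothesis on $f$ alone (Theorem 2).* If a companion number $\kappa^*(f)$ is finite, then (1) holds as soon as the gradients are close. If the Hessians are also close, the sharp constant in (1) is $\kappa(f)$.

3. *Morse functions (Theorem 3).* Here $\kappa(f)<\infty$ exactly when $B$, as a set, is transverse to the ascending manifolds. Condition (D) implies the Morse-Smale condition, which implies $\kappa^*(f)<\infty$. In the plane, the Morse-Smale condition is necessary for (1). In higher dimensions it is not.

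*Related work.* In statistics, conditions like (D) remain in use (Zhang and Chen, 2026). Individual gradient lines are studied by Arias-Castro, Mason and Pelletier (2016) and Arias-Castro and Qiao (2026).

More is known in dynamics. Fisher and Hiskens (2020) prove Hausdorff continuity of basin boundaries. After reversing time, $B$ is an attracting set. Attractors of gradient systems with hyperbolic equilibria are Hölder continuous in the vector field (Babin and Vishik, 1992). For Morse-Smale systems they are Lipschitz continuous, by shadowing (Pilyugin, 1999; Arrieta and Santamaría, 2017). Thus the rate (1) for Morse-Smale functions is essentially known, and we do not claim it. Lipschitz shadowing is equivalent to structural stability (Palmer, Pilyugin and Tikhomirov, 2011), so that method stops there.

The closest converse results are those of Grüne (2000, 2003), who characterizes convergence rates of perturbed attracting sets through nonlinear robustness and attraction properties. Our criterion is infinitesimal, gives the exact constant, and is necessary even among gradient perturbations. Persistence of normally expanded stratifications is studied by Berger (2007). Capiński and Kubica (2018) use degree theory to treat invariant manifolds without rate conditions.

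Several of our tools are borrowed. The integral defining $\kappa$ is a worst-case Melnikov integral, and transported normals also appear in Kourliouros et al. (2023). Reading a Lipschitz constant from normal vectors is modelled on the Mordukhovich criterion (Rockafellar and Wets, 1998). The definition of $\kappa^*$ and the deformations in Lemma 9 adapt the weak slope of Corvellec, Degiovanni and Marzocchi (1993).

## 2. Morse Theory

Let $\mathbb K$ be the closure of a bounded open set with $C^2$ boundary. Write $g=\nabla f$ and $H=\nabla\nabla f$, and let $\varphi_t$ be the flow of $g$. We assume that $g$ points strictly inward on $\partial\mathbb K$, so that flow lines stay in $\mathbb K$. This holds, for example, when $\mathbb K$ is a regular upper level set of $f$.

The function $f$ is *Morse* if $H$ is invertible at each critical point in $\mathbb K$. The *descending manifold* of such a point consists of the $x$ for which $\varphi_t(x)$ converges to it as $t\to+\infty$. Its *ascending manifold* is defined with $t\to-\infty$. If all these manifolds meet transversally, $f$ is *Morse-Smale*. The union of the $k$-dimensional descending manifolds in $\mathbb K$ is denoted by $D_k$.

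We need a definition of the boundary that also makes sense for other functions. Fix open sets $U_1,\dots,U_m$ with $C^2$ boundaries and disjoint closures in the interior of $\mathbb K$. We call them *cores*, and write $U$ for their union. Let $\mathcal F$ be the class of $f\in C^3(\mathbb R^d)$ such that

- the derivatives of orders one to three are bounded, and
- $\nabla f$ points strictly into $\mathbb K$ on $\partial\mathbb K$ and strictly into $U$ on $\partial U$.

This class is convex, and the second condition survives small changes of the gradient. For $f\in\mathcal F$ put
$$S(f)=\{x\in\mathbb R^d:\varphi_t(x)\notin U\text{ for all }t\ge0\},\qquad B(f)=(S(f)\cap\mathbb K)\cup\partial\mathbb K .$$
We abbreviate these to $S,B$, and to $\tilde S,\tilde B$ for $\tilde f$. The set $S$ is closed, disjoint from $\bar U$, and invariant in both time directions. The set $B$ depends only on $f|_{\mathbb K}$, and $d(x,B)\le d(x,S)$ for $x\in\mathbb K$.

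In the *Morse case*, $f$ is Morse and the cores are small balls around its modes. Then $S\cap\mathbb K=D_0\cup\dots\cup D_{d-1}$, and $B$ is the boundary of $D_d$ in $\mathbb R^d$. The same holds, with the same cores, for every $\tilde f$ that is $C^2$-close to $f$. This is the setting of CGW.

**Remark.** Including $\partial\mathbb K$ in $B$ keeps the angle between $S$ and $\partial\mathbb K$ out of the constants. It does not affect rates. Indeed, if the gradients are close and $\mathsf{Haus}(B,\tilde B)\le r$ with $r$ small, either flow moves any point of $\mathbb K$ to distance more than $r$ from $\partial\mathbb K$ in time $O(r)$. Hence $\mathsf{Haus}(S\cap\mathbb K,\tilde S\cap\mathbb K)=O(r)$.

## 3. Applications in Statistics

In mode clustering, $f$ is a density $p$. A point receives *label* $j$ if its flow line enters $U_j$, and label $0$ if it lies in $S$. The estimated labels and the estimated boundary $\hat B_n=B(\hat p_n)$ come from a density estimator $\hat p_n$. In the Morse case, if the gradient and Hessian of $\hat p_n$ are consistent, this is ordinary mode clustering. For a rougher estimator the cores must be supplied, and the estimated modes within one core are merged.

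Morse-Smale regression uses the ascending manifolds as well. Our results apply to them after replacing $f$ by $-f$, on a domain where $-\nabla f$ points inward.

## 4. Theoretical Analysis

Let $\|u\|_j$ be the supremum over $\mathbb K$ of the Euclidean operator norm of the $j$-th derivative of $u$. When two functions are compared, $\varepsilon=\|\tilde f-f\|_1$. Suprema over the empty set are zero.

For $z,\xi\in\mathbb R^d$, define the *transport* of $\xi$ along the flow line of $z$ by
$$\xi_z(t)=D\varphi_t(z)^{-\top}\xi,\qquad\text{so that}\qquad \xi_z'(t)=-H(\varphi_t(z))\,\xi_z(t).$$
It shrinks when the flow pushes points away from the hyperplane $\xi^\perp$.

### 4.1 Stability of the Morse-Smale Complex

The set $S$ may have corners and cusps, so we use proximal normals. A unit vector $\xi$ is a *normal* at $z\in S$ if, for some $C$,
$$\xi\cdot(z'-z)\le C|z'-z|^2\qquad\text{for all }z'\in S.$$
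In particular, if $z$ is a point of $S$ nearest to $x\notin S$, then $(x-z)/|x-z|$ is a normal at $z$. The *condition number* of $f$ is
$$\kappa(f)=\sup\Big\{\int_0^\infty|\xi_z(t)|\,dt:\ z\in S\cap\mathbb K,\ \xi\text{ a normal at }z\Big\}\in[0,\infty].\tag{2}$$

**Theorem 1 (Exact Lipschitz constant).** *Let $f\in\mathcal F$.*

*(a) For every $\tilde f\in\mathcal F$, with $f_s=(1-s)f+s\tilde f$,*
$$\mathsf{Haus}(B,\tilde B)\le\sup_{0\le s\le1}\kappa(f_s)\cdot\|\tilde f-f\|_1 .$$

*(b) Whether or not $\kappa(f)$ is finite,*
$$\limsup_{\|\tilde f-f\|_1\to0}\ \frac{\sup_{x\in\tilde B}d(x,B)}{\|\tilde f-f\|_1}=\kappa(f).$$
*This value is approached along a sequence with $\tilde f-f\to0$ in $C^\infty(\mathbb K)$. If $\kappa(f)<\infty$, every point of $\mathbb K$ that $f$ and $\tilde f$ label differently lies within $(\kappa(f)+o(1))\varepsilon$ of $B$.*

*(c) If $\mathcal G\subset\mathcal F$ is convex and open in the $C^3(\mathbb K)$ topology, then*
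$$\sup_{f_0,f_1\in\mathcal G,\ \|f_1-f_0\|_1>0}\frac{\mathsf{Haus}(B(f_0),B(f_1))}{\|f_1-f_0\|_1}=\sup_{\mathcal G}\kappa .$$

Part (b) controls the distance from $\tilde B$ to $B$ using only $f$. To do the same in the other direction, we must rule out holes opening in the boundary. This needs a slightly larger set of directions.

A unit vector $\xi$ is *free* at $z\in S$ if $S$ can be pushed into itself in that direction. Precisely, there are $\sigma,s_0>0$ and a continuous map $\Theta:\{z'\in S:|z'-z|<s_0\}\times[0,s_0]\to S$ with
$$|\Theta(z',s)-z'|\le s,\qquad \xi\cdot(\Theta(z',s)-z')\ge\sigma s .\tag{3}$$
Otherwise $\xi$ is *blocked*. Define $\kappa^*(f)$ as in (2), with blocked vectors in place of normals. Normals are blocked, so $\kappa\le\kappa^*$. Where $S$ is a $C^2$ submanifold the two notions coincide.

**Assumption (N):** $\kappa^*(f)<\infty$.

**Theorem 2 (Stability under a hypothesis on $f$ alone).** *Let $f\in\mathcal F$ satisfy (N). There are $C,\varepsilon_0>0$ such that*
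$$\mathsf{Haus}(B,\tilde B)\le C\|\tilde f-f\|_1\qquad\text{for all }\tilde f\in\mathcal F\text{ with }\|\tilde f-f\|_1\le\varepsilon_0 .$$
*Moreover,*
$$\limsup_{\|\tilde f-f\|_1+\|\tilde f-f\|_2\to0}\frac{\mathsf{Haus}(B,\tilde B)}{\|\tilde f-f\|_1}=\kappa(f).$$

We next compare these conditions with earlier ones. Condition (D) of CGW requires $\xi^\top H(z)\xi\ge H_{\min}>0$ for all $z\in S\cap\mathbb K$ and all unit $\xi$ orthogonal to the descending manifold through $z$. A *limiting normal* at $z$ is a limit of normals at points tending to $z$.

**Theorem 3 (Morse functions).** *In the Morse case the following hold.*

*(a) $\kappa(f)<\infty$ if and only if no limiting normal at a point of an ascending manifold is orthogonal to that manifold.*

*(b) Every Morse-Smale function satisfies (N). If (D) holds, then $f$ is Morse-Smale and $\kappa^*(f)\le1/H_{\min}$.*

*(c) If $d=2$, then (1) holds for all $\tilde f$ near $f$ in $C^3$ if and only if $f$ is Morse-Smale.*

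So Theorem 2 contains the theorem of CGW. It also covers functions that are not Morse-Smale, or not even Morse.

**Example.** Write points as $(x,y)\in\mathbb R^{d-j}\times\mathbb R^j$, where $1\le j<d$. Let $a$ be any smooth compactly supported function of $x$. Let $\beta$ be a smooth function equal to $1$ near $0$ and supported in $(-\frac12,\frac12)$. Near a large upper level set $\mathbb K$, put
$$f(x,y)=-|x|^2-b\sum_{i}(y_i^2-1)^2+a(x)\prod_i\beta(y_i).$$
For large $b$, the derivative $\partial f/\partial y_i$ has the sign of $y_i(1-y_i^2)$. Take as cores small balls around the $2^j$ modes $(0,\pm1,\dots,\pm1)$. Near $\mathbb K$, the set $S$ is then the union of the hyperplanes $y_i=0$.

At a point of $S$, translations show that every blocked vector is a combination of the coordinate vectors of those $y_i$ that vanish. Along the flow line these are eigenvectors of $H$ with eigenvalue $4b$. Hence $\kappa=\kappa^*=1/(4b)$.

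On $\{y=0\}$ the flow is that of $a(x)-|x|^2$, which is arbitrary on a bounded set. It may have infinitely many degenerate critical points. If $d-j\ge2$, it may be Morse with a saddle connection, and then $f$ is Morse but not Morse-Smale.

### 4.2 Consistency of Mode Clustering

Let $\hat p_n$ be the Gaussian kernel density estimator with bandwidth $h\to0$. For a density $p\in\mathcal F$ and $nh^d/\log n\to\infty$, the standard uniform bounds are
$$\|\hat p_n-p\|_j=O(h^{3-j})+O_P\Big(\sqrt{\log n/(nh^{d+2j})}\Big),\qquad j=1,2;$$
see Arias-Castro, Mason and Pelletier (2016). Inserting them into Theorem 2 gives the following.

**Corollary 4.** *If $p$ satisfies (N) and $nh^{d+2}/\log n\to\infty$, then*
$$\mathsf{Haus}(\hat B_n,B)=O(h^2)+O_P\Big(\sqrt{\log n/(nh^{d+2})}\Big).$$
*If also $nh^{d+4}/\log n\to\infty$, then $\mathsf{Haus}(\hat B_n,B)\le(\kappa(p)+o_P(1))\|\hat p_n-p\|_1$.*

Theorem 2 of CGW needs (D) and $nh^{d+6}/\log n\to\infty$. That condition excludes the bandwidth $h\asymp(\log n/n)^{1/(d+6)}$ that balances the two terms. Both statements above allow it.

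## 5. Discussion

Linear stability of the boundary depends on how the flow acts on normals to the set $B$. The dynamics inside $B$ may be degenerate and need not be stable. We leave two questions open.

- *The gap between $\kappa$ and $\kappa^*$.* For the Hausdorff bound at a single $f$, finiteness of $\kappa(f)$ is necessary. Either (N) or boundedness of $\kappa$ near $f$ is sufficient. We have not shown that $\kappa(f)<\infty$ alone suffices, except for Morse functions in the plane.
- *Random perturbations.* The constant $\kappa$ describes the worst perturbation of a given size. Sampling error may cancel along flow lines, and we do not claim that Corollary 4 is minimax.

## Appendix: Proofs

Put $L=\sup_{\mathbb R^d}\|H\|>0$. On bounded time intervals, $\varphi_t$ has bounded first and second derivatives. An *$\varepsilon$-orbit* is an absolutely continuous curve with $|y'-g(y)|\le\varepsilon$ almost everywhere. Lemmas 5–8 give Theorem 1, Lemma 9 gives Theorem 2, and Lemma 10 gives Theorem 3.

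**Lemma 5 (Transport).**

*(i) Transport by any real time, followed by normalization, preserves normal, free and blocked vectors. The free pairs $(z,\xi)$ form a relatively open set. A normal at $z$ is orthogonal to every $C^1$ curve in $S$ passing through $z$, and so to $g(z)$.*

*(ii) Let $0<k<\infty$ and $\kappa(f)\le k$. Then $|\xi_z(t)|\le Lk\,e^{-t/k}$ for all $t\ge0$ and all normals $\xi$ at points $z\in S\cap\mathbb K$. The same holds for blocked vectors if $\kappa^*(f)\le k$.*

*Proof.* (i) For $z',z''$ near $z$, Taylor's formula gives
$$\xi_z(t)\cdot(\varphi_t(z'')-\varphi_t(z'))=\xi\cdot(z''-z')+O\big((|z'-z|+|z''-z|)\,|z''-z'|\big).$$
Taking $z'=z$ shows that normals are preserved. Taking $z''=\Theta(z',s)$ and rescaling $s$ shows that free vectors are preserved. Since $t$ may be negative, blocked vectors are preserved too. The other two claims follow directly from the definitions.

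(ii) This is the argument of Datko (1972). Let $J(t)=\int_t^\infty|\xi_z|$. By (i), $J\le k|\xi_z|=-kJ'$, so $J(t)\le ke^{-t/k}$. Also $|\xi_z(t+s)|\ge e^{-Ls}|\xi_z(t)|$, so $|\xi_z(t)|\le LJ(t)$. ∎

**Lemma 6 (Distance to $S$ over a fixed time).** *Let $0<k<\infty$, $\kappa(f)\le k$, $T>0$ and $\theta=Lke^{-T/k}$. There are $\rho_0,C>0$ with the following properties.*

*(i) Let $z\in S$, $|b|\le\delta$, $|w(t)|\le\varepsilon$ and $\rho=\varepsilon+\delta+d(z,\mathbb K)\le\rho_0$. Put*
$$v=D\varphi_T(z)^{-1}b+\int_0^TD\varphi_t(z)^{-1}w(t)\,dt .$$
*Then $d(z+v,S)\le k\varepsilon+\theta\delta+C\rho^2$.*

*(ii) Let $y$ be an $\varepsilon$-orbit with $y(0)\in\mathbb K$, and let $\delta=d(y(T),S)$. If $\varepsilon+\delta\le\rho_0$, then*
$$d(y(0),S)\le k\varepsilon+\theta\delta+C(\varepsilon+\delta)^2 .$$

*The numbers $L,\rho_0,C$ can be taken the same for all $f$ in a segment of $\mathcal F$ on which $\kappa\le k$.*

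*Proof.* (i) The function $\psi(s)=d(z+sv,S)$ is Lipschitz and $\psi(0)=0$. Consider $s\in(0,1)$ at which it is differentiable. If $\psi(s)=0$, then $\psi'(s)=0$. Otherwise let $z'$ be a point of $S$ nearest to $z+sv$, and let $\xi$ be the resulting normal. Since $\psi(s')\le|z+s'v-z'|$ with equality at $s'=s$,
$$\psi'(s)=\xi\cdot v=\xi_z(T)\cdot b+\int_0^T\xi_z(t)\cdot w(t)\,dt .$$
We have $|z'-z|\le2|v|=O(\rho)$. The flow carries $z'$ into $\mathbb K$ in time $O(\rho)$. So $(z,\xi)$ is within $O(\rho)$ of a pair $(z'',\xi'')$ in which $\xi''$ is a normal at $z''\in S\cap\mathbb K$. Hence $\xi_z(t)=\xi''_{z''}(t)+O(\rho)$ on $[0,T]$. By (2) and Lemma 5(ii), $\psi'(s)\le k\varepsilon+\theta\delta+O(\rho^2)$. Integrate over $s$.

(ii) Choose $z\in S$ with $|y(T)-\varphi_T(z)|=\delta$, and put $e(t)=y(t)-\varphi_t(z)$. Gronwall's inequality gives $e=O(\varepsilon+\delta)$ on $[0,T]$. In particular $d(z,\mathbb K)=O(\varepsilon+\delta)$. Also
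$$e'=H(\varphi_t(z))e-w+O((\varepsilon+\delta)^2),\qquad |w|\le\varepsilon .$$
By variation of constants, $e(0)=v+O((\varepsilon+\delta)^2)$, where $v$ is as in (i) with $b=e(T)$. Apply (i), decreasing $\rho_0$ if necessary.

Apart from $k$, $T$ and $\mathbb K$, the constants depend only on the derivative bounds and the inward speed near $\partial\mathbb K$. Both are uniform on a segment. ∎

**Lemma 7 (Worst-case perturbations).** *For every $k<\kappa(f)$ there are $\tilde f\in\mathcal F$, with $\tilde f-f$ arbitrarily small in $C^\infty(\mathbb K)$, such that $\sup_{x\in\tilde B}d(x,B)>k\|\tilde f-f\|_1$.*

*Proof.* We may assume $k\ge0$. Choose a normal $\xi$ at $z\in S\cap\mathbb K$ with $\int_0^\infty|\xi_z|>k$. After flowing for a short time, we may assume that $z$ is interior to $\mathbb K$. For $x$ near $z$ and any fixed normal $\nu$ at $z$, the definition of a normal gives
$$d(x,B)=d(x,S)\ge\nu\cdot(x-z)-O(|x-z|^2).\tag{4}$$

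**Case 1: $g(z)\ne0$.** Let $\gamma(t)=\varphi_t(z)$. Choose $T$, a smooth $\chi:(0,T)\to[0,1]$ with compact support, and $\eta>0$ such that
$$\int_0^T(\chi-\eta)|\xi_z|\,dt>(1+2\eta)k .$$
Put $n(t)=\chi(t)\xi_z(t)/|\xi_z(t)|$. By Lemma 5, $n\perp\gamma'$.

The arc $\gamma$ is embedded, because $f$ increases strictly along it. On a thin tube around it, let $\gamma(\tau(x))$ be the nearest point of the arc, and let
$$u_0(x)=-n(\tau(x))\cdot\big(x-\gamma(\tau(x))\big).$$
This function is $C^1$ and vanishes near the ends of the tube. On the arc, $u_0=0$ and $\nabla u_0=-n$.

Multiply $u_0$ by $\beta(|x-\gamma(\tau(x))|)$. Here $0\le\beta\le1$ equals $1$ near $0$, has very small support, and satisfies $|r\beta'(r)|\le\eta$; a cutoff that varies slowly in $\log r$ will do. Then mollify. We obtain a smooth $u$ with compact support in $\{f<f(\gamma(T))\}$ such that
$$|\nabla u|\le1+2\eta,\qquad|\nabla u(\gamma(t))+n(t)|\le\eta\quad(0\le t\le T).$$

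Let $\tilde f=f+su$ with $s>0$ small. The forward orbit of $\gamma(T)$ is unchanged, so $\gamma(T)\in\tilde S$. Flowing backward for time $T$ under $\tilde f$ gives the point
$$x_s=z-s\int_0^TD\varphi_t(z)^{-1}\nabla u(\gamma(t))\,dt+O(s^2)\ \in\tilde B .$$
By (4), $d(x_s,B)\ge s\int_0^T(\chi-\eta)|\xi_z|\,dt-O(s^2)$. This exceeds $k\|su\|_1$ for small $s$.

**Case 2: $g(z)=0$.** Now $\xi_z(t)=e^{-tH(z)}\xi$. The set $S$ contains the strong stable manifold of $z$, so $\xi$ is orthogonal to the negative eigenspaces of $H(z)$. Let $\lambda\ge0$ be the least eigenvalue whose eigenspace is not orthogonal to $\xi$. Then $k<\int_0^\infty|\xi_z|\le1/\lambda$.

The vector $\nu=\xi_z(t)/|\xi_z(t)|$ is a normal at $z$, and $|H(z)\nu|\to\lambda$ as $t\to\infty$. Fix $t$ with $k|H(z)\nu|<1$. Let $x_s=z+s\nu$ and $\tilde f(x)=f(x)-g(x_s)\cdot x$. Then $x_s$ is a critical point of $\tilde f$ outside $U$, so $x_s\in\tilde B$. Finally, $\|\tilde f-f\|_1=s|H(z)\nu|+O(s^2)$, while $d(x_s,B)\ge s-O(s^2)$ by (4). ∎

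The next lemma prevents part of the boundary from vanishing together with a degenerate critical set.

**Lemma 8 (Persistence of critical sets).** *Let $\kappa(f)<\infty$, and let $W$ be an open subset of $\mathbb R^d$ contained in $\mathbb K\setminus\bar U$. Suppose that the maximizers of $f$ on $S\cap W$ form a nonempty compact set $Z$. If $f_n\to f$ in $C^2(\mathbb K)$, then $f_n$ has a critical point in $W$ for all large $n$.*

*Proof.* Let $c$ be the maximum. Since $S$ is invariant, $Z$ consists of critical points. Fix $z\in Z$, and let $j(z)$ be the number of positive eigenvalues of $H(z)$. For $x$ near $z$, let $E(x)$ be the span of the eigenvectors of the $j(z)$ largest eigenvalues of $H(x)$. By the spectral gap, the orthogonal projection $\Pi(x)$ onto $E(x)$ is $C^1$ in $x$.

**Step 1: for $x$ near $z$, the space $x+E(x)$ meets $S$ within $2|x-z|$ of $x$.** By Lemma 5(ii), a limiting normal $\xi$ at $z$ satisfies $e^{-tH(z)}\xi\to0$, so it lies in $E(z)$. Hence $|\Pi(x)\xi|>\frac12$ for all $x$ near $z$ and all normals $\xi$ at points near $z$.

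Let $y$ minimize $d(y,S)+\frac12|y-x|$ over $x+E(x)$. The minimum is at most $|x-z|$. Suppose $y\notin S$, and let $\xi$ be the normal given by a nearest point of $S$. Moving $y$ in the direction $-\Pi(x)\xi$ lowers the sum, a contradiction. So $y\in S$.

**Step 2: a manifold on which $Z$ is the set of maxima.** Let $M=\{x:\Pi(x)g(x)=0\}$. In a $C^1$ frame of $E$ these are $j(z)$ equations, and their derivative at $z$ is $\Pi(z)H(z)$. So near $z$, $M$ is a $C^1$ manifold with $T_xM\oplus E(x)=\mathbb R^d$.

For $x\in M$ near $z$, the restriction of $f$ to $x+E(x)$ is convex in a fixed ball around $z$ and stationary at $x$. With $y$ from Step 1, we get $f(x)\le f(y)\le c$.

Any $z'\in Z$ near $z$ lies in $M$ and maximizes $f$ there. So $H(z')$ is negative semidefinite on $T_{z'}M$, which forces $j(z')=j(z)$. Thus $j$ is locally constant on $Z$. It follows that $E$ and $M$ are defined, with the properties above, on one open neighborhood of $Z$ in $W$.

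If $x\in M$ and $f(x)=c$, then $g(x)$ is orthogonal to both $T_xM$ and $E(x)$. So $x$ is critical, hence in $S$, hence in $Z$.

**Step 3: perturbation.** Let $W'$ be a smaller, compact neighborhood of $Z$, and let $M_n=\{x\in W':\Pi(x)\nabla f_n(x)=0\}$. We have $\Pi\nabla f_n\to\Pi g$ in $C^1$. By the implicit function theorem, the sets $M_n$ contain points converging to $z$.

Let $x_n$ maximize $f_n$ on $M_n$. Every limit point of $(x_n)$ lies in $M$ and has $f\ge c$, so it lies in $Z$. For large $n$, then, $x_n$ is interior to $W'$, and near $x_n$ the set $M_n$ is a manifold with tangent space complementary to $E(x_n)$. The vector $\nabla f_n(x_n)$ is orthogonal to both spaces, so it vanishes. ∎

**Proof of Theorem 1.**

**Part (b).** Lemma 7 gives the lower bound. For the upper bound, let $\kappa(f)<k<\infty$. Let $X_\varepsilon$ be the set of starting points of $\varepsilon$-orbits $[0,\infty)\to\mathbb K\setminus U$, and put $\Delta=\sup_{X_\varepsilon}d(\cdot,S)$. Note that $\tilde S\cap\mathbb K\subset X_\varepsilon$.

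For $\delta>0$, the compact set $\{x\in\mathbb K:d(x,S)\ge\delta\}$ is mapped into $U$ by $\varphi_t$ for some $t$. By Gronwall's inequality it misses $X_\varepsilon$ for small $\varepsilon$. So $\Delta\to0$ as $\varepsilon\to0$.

If $y$ is one of these orbits, then $y(T)\in X_\varepsilon$. Lemma 6(ii) therefore gives
$$\Delta\le k\varepsilon+\theta\Delta+C(\varepsilon+\Delta)^2.\tag{5}$$
For large $T$ this yields $\limsup\Delta/\varepsilon\le k/(1-\theta)$. Let $T\to\infty$ and $k\downarrow\kappa(f)$.

Now suppose that $x\in\mathbb K\setminus\tilde S$ is labelled differently by $f$ and $\tilde f$. The sets on which $f$ has labels $1,\dots,m$ are open and disjoint. So the $\tilde f$-orbit of $x$ meets $S$ before it enters $U$. Continuing from there along the $f$-orbit shows that $x\in X_\varepsilon$.

**Part (a).** We may assume $\varepsilon>0$ and take a finite $k>\sup_s\kappa(f_s)$. It is enough to prove, at every $s\in[0,1]$, that
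$$\limsup_{s'\to s}\frac{\mathsf{Haus}(B(f_{s'}),B(f_s))}{|s'-s|}\le k\varepsilon .$$
Indeed, $s\mapsto\mathsf{Haus}(B(f_0),B(f_s))$ is then continuous with Dini derivatives at most $k\varepsilon$.

Fix $s$ and $s_n\to s$. Rename $f_s$ as $f$, and put $f_n=f_{s_n}$, $S_n=S(f_n)$ and $\varepsilon_n=|s_n-s|\varepsilon$. By part (b), it remains to bound $\Delta_n=\sup_{S\cap\mathbb K}d(\cdot,S_n)$.

Orbits of $f$ in $\mathbb K$ are $\varepsilon_n$-orbits of $f_n$. Lemma 6(ii), applied to $f_n$, gives
$$d(x,S_n)\le k\varepsilon_n+\theta\delta+C(\varepsilon_n+\delta)^2,\qquad\delta=d(\varphi_T(x),S_n),\tag{6}$$
for $x\in\mathbb K$ with $\varepsilon_n+\delta\le\rho_0$. If $\Delta_n\to0$, then (6) gives (5) for $(\varepsilon_n,\Delta_n)$, and $\limsup\Delta_n/\varepsilon_n\le k$ follows as before.

To prove $\Delta_n\to0$, choose $T$ with $\theta\le\frac14$, and $\delta_0\in(0,\rho_0)$ with $C\delta_0\le\frac14$. The functions $\zeta_n=\min(d(\cdot,S_n),\delta_0)$ are 1-Lipschitz. By the Arzelà–Ascoli theorem, it suffices to show that every uniform subsequential limit $\zeta$ on $\mathbb K$ vanishes on $S\cap\mathbb K$. By (6),
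$$\zeta(\varphi_T(x))\ge\min(2\zeta(x),\delta_0).$$
If $\zeta$ does not vanish there, the compact set $X=\{x\in S\cap\mathbb K:\zeta(x)\ge\delta_0/2\}$ is nonempty, and $\varphi_T$ maps it into $X\cap\{\zeta=\delta_0\}$. The maximizers of $f$ on $X$ are therefore critical points with $\zeta=\delta_0$.

Lemma 8 now applies with $W=\{x\in\operatorname{int}\mathbb K\setminus\bar U:\zeta(x)>\delta_0/2\}$. It gives critical points $x_n\in W$ of $f_n$. These lie in $S_n$, so $\zeta_n(x_n)=0$. This contradicts uniform convergence.

**Part (c).** Part (a) gives one inequality and Lemma 7 gives the other. ∎

The next lemma produces points of $\tilde S$ by a degree argument. Each perturbed orbit is paired with a point moving in $S$. When their separation points in a blocked direction, the flow increases it. In the directions where the flow may fail to do so, we increase it by sliding the second point along $S$.

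**Lemma 9 (Points of the perturbed boundary).** *Assume (N). There are $\varepsilon_0,C,c>0$ with the following property. Let $w$ be a Lipschitz vector field on $\mathbb R^d$ with $|w|\le\varepsilon\le\varepsilon_0$. Let $\tilde S$ be the set of points whose forward orbit under $g+w$ avoids $U$. For every $x\in S$ with $d(x,\mathbb K)\le\varepsilon_0$ and every $T_0\ge0$, there is $y$ with*
$$|y-x|\le Ce^{-cT_0}\varepsilon,\qquad\varphi_{T_0}(y)\in\tilde S .$$

*Proof.* We may assume $\varepsilon>0$.

**Step 1: an adapted distance.** By Lemma 5, fix $T$ such that $|\xi_z(T)|\le\frac12$ for all blocked $\xi$ at points $z\in S\cap\mathbb K$. Define a symmetric matrix $P(z)$ by
$$\xi^\top P(z)\xi=\int_0^T|\xi_z(t)|^2dt .$$
Then $P$, $P^{-1}$ and $DP$ are continuous and bounded. Let $\dot P$ be the derivative of $P$ along $g$. Differentiating $\xi_z(s)^\top P(\varphi_s(z))\xi_z(s)=\int_s^{s+T}|\xi_z|^2$ at $s=0$ gives
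$$\xi^\top(\dot P-HP-PH)\xi=|\xi_z(T)|^2-|\xi|^2 .$$
For a pair $(y,z)$, put $e=z-y$, $\xi=P(z)^{-1}e$ and $V(y,z)=e\cdot\xi$. Then $V\asymp|e|^2\asymp|\xi|^2$. If $z'=g(z)$ and $y'=g(y)+w$, the last identity gives
$$V'=2\xi\cdot e'-\xi^\top\dot P\xi=|\xi|^2-|\xi_z(T)|^2-2\xi\cdot w+O(|e|^3).\tag{7}$$

**Step 2: sliding along $S$.** Free pairs form an open set. So for small $\delta_1>0$, the compact set
$$\Sigma=\{(z,\nu):z\in S,\ d(z,\mathbb K)\le\delta_1,\ |\nu|=1,\ |\nu_z(T)|\ge\tfrac23\}$$
consists of free pairs. We also take $\delta_1$ so small that $g$ points strictly into the $\delta_1/2$-neighborhood of $\mathbb K$ along its boundary.

Cover $\Sigma$ by bounded, relatively open sets $O_1,\dots,O_N$ of pairs, with maps $\Theta_i$ such that (3) holds for every pair in $O_i$. We may use common constants $\sigma,s_0$. Choose continuous $\chi_i$ with values in $[0,1]$ and compact support in $O_i$, such that $\sum_i\chi_i\ge1$ on $\Sigma$. Fix $\mu$ with $2\sigma\mu\ge e^{2LT}$.

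The *$i$-th push of size $\tau$* keeps $y$ fixed and replaces $z\in S$ by
$$\Theta_i\big(z,\ \mu\tau|\xi|\,\chi_i(z,\xi/|\xi|)\big).$$
It leaves $z$ unchanged where $\xi=0$ or $\chi_i=0$. For $y$ in a bounded set and small $\tau$, the push is well defined, is continuous in $(y,z,\tau)$, and moves $z$ by $O(\tau)$. By (3), it changes $V$ by at least
$$2\sigma\mu\tau|\xi|^2\chi_i-O(\tau|e|^3)-O(\tau^2).$$

A *step* consists of the $N$ pushes, followed by running the two differential equations for time $\tau$. If $d(z,\mathbb K)\le\delta_1$, then
$$|\xi|^2-|\xi_z(T)|^2+2\sigma\mu|\xi|^2\sum_i\chi_i\ge\tfrac12|\xi|^2 .$$
On $\Sigma$ this follows from the choice of $\mu$, and off $\Sigma$ from $1-\frac49>\frac12$.

Suppose that the perturbation has size at most $\omega$ during the step. By (7), the step changes $V$ by at least
$$\tau\big(\tfrac12|\xi|^2-2\omega|\xi|-C|e|^3\big)-o(\tau),$$
with $o(\tau)$ uniform on bounded sets. So there are $c,A,r_0>0$, independent of $w$, $x$ and $T_0$, such that
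$$V_{\rm new}\ge(1+3c\tau)V-o(\tau)\quad\text{if }d(z,\mathbb K)\le\delta_1\text{ and }A\omega/2\le\sqrt V\le r_0 .\tag{8}$$

**Step 3: degree.** Put
$$r(t)=A\varepsilon\,e^{-c\max(T_0-t,\,0)},\qquad Y=\{y:V(y,x)\le r(0)^2\}.$$
The set $Y$ is an ellipsoid centered at $x$. For $y\in Y$, let $y_t$ start at $y$, follow $g$ until time $T_0$, and follow $g+w$ afterwards. The perturbation at time $t$ has size at most $r(t)/A$. If $\varepsilon_0$ is small, $y_t$ stays within $\delta_1/2$ of $\mathbb K$, and $U$ is forward invariant under $g+w$.

Fix $t_1>0$ and let $\tau=t_1/n$. Starting from $(y,x)$, perform $n$ steps. Both points move by $O(\tau)$ per step, so they stay in a bounded set independent of $n$.

We claim that for large $n$ and all $y\in\partial Y$, we have $\sqrt V\ge r(t)$ at every grid time $t$. This holds at $t=0$. For the inductive step there are two cases.

- Suppose $r(t)\le\sqrt V\le2r(t)$. For small $\varepsilon_0$ we have $d(z,\mathbb K)\le\delta_1$ and $\sqrt V\le r_0$, and we may take $\omega=r(t+\tau)/A\le2r(t)/A$. So (8) applies. Since $V\ge r(0)^2>0$, it gives $V_{\rm new}\ge e^{2c\tau}V\ge r(t+\tau)^2$ for large $n$.
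- Suppose $\sqrt V>2r(t)$. One step changes $\sqrt V$ by $o(1)$ as $n\to\infty$, so the bound persists.

Run each push from size $0$ to $\tau$, and each flow from time $0$ to $\tau$. This gives a homotopy of the maps $Y\to\mathbb R^d$ that send $y$ to the current value of $e$. By the claim, it has no zero on $\partial Y$ for large $n$. The initial map $y\mapsto x-y$ has degree $\pm1$, so the final map has a zero.

Thus $y_{t_1}\in S$ for some $y\in Y$, and so $y_t\notin U$ for all $t\le t_1$. Letting $t_1\to\infty$ and using the compactness of $Y$, we find $y\in Y$ with $y_t\notin U$ for all $t\ge0$. Then $\varphi_{T_0}(y)\in\tilde S$. ∎

**Proof of Theorem 2.** Since $\kappa\le\kappa^*$, Theorem 1(b) bounds the distance from $\tilde B$ to $B$. It also shows that the limit superior is at least $\kappa(f)$. It remains to bound $d(x,\tilde B)$ for $x\in S\cap\mathbb K$.

On $\mathbb K$, the field $w=\nabla\tilde f-\nabla f$ has Lipschitz constant $\ell=O(\varepsilon+\|\tilde f-f\|_2)$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and project its values onto the ball of radius $\varepsilon$. Let $\tilde\varphi_t$ and $\tilde S$ now refer to $g+w$. This does not change $\tilde S\cap\mathbb K$, so $d(x,\tilde B)\le d(x,\tilde S)$. Lemma 9 with $T_0=0$ proves the first assertion.

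For the sharp constant, fix $k>\kappa(f)$ and $T>0$, and put
$$v=\int_0^TD\varphi_t(x)^{-1}w(\varphi_t(x))\,dt .$$
Lemma 6(i) gives $x'\in S$ with $|x'-x-v|\le k\varepsilon+O(\varepsilon^2)$. Lemma 9, applied at $x'$ with $T_0=T$, gives $y$ with $|y-x'|\le Ce^{-cT}\varepsilon$ and $\varphi_T(y)\in\tilde S$. Hence $\tilde x=\tilde\varphi_{-T}(\varphi_T(y))\in\tilde S$.

On $[0,T]$, both $\varphi_t(y)$ and $\tilde\varphi_t(\tilde x)$ stay within $O(\varepsilon)$ of $\varphi_t(x)$. So $e(t)=\tilde\varphi_t(\tilde x)-\varphi_t(y)$ satisfies
$$e'=H(\varphi_t(x))e+w(\varphi_t(x))+O(\varepsilon^2+\ell\varepsilon),\qquad e(T)=0 .$$
Therefore $\tilde x=y-v+O(\varepsilon^2+\ell\varepsilon)$. Uniformly in $x$,
$$d(x,\tilde B)\le|\tilde x-x|\le\big(k+Ce^{-cT}+O(\varepsilon+\ell)\big)\varepsilon ,$$
where $C$ and $c$ do not depend on $T$. Let $\varepsilon+\ell\to0$, then $T\to\infty$, then $k\downarrow\kappa(f)$. ∎

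From now on we are in the Morse case. We use the following standard consequences of the stable manifold theorem and of exponential dichotomies (Coppel, 1978). Let $z\in\mathbb K$.

- If $u$ is tangent to the descending manifold through $z$, then $D\varphi_t(z)u$ decays exponentially as $t\to\infty$.
- The transport $\xi_z(t)$ is bounded for $t\ge0$ if and only if $\xi$ is orthogonal to that manifold.
- The backward orbit of $z$ stays in $\mathbb K$ if and only if $z$ lies on an ascending manifold. In that case it stays in the interior, and $\xi_z(t)$ is bounded for $t\le0$ if and only if $\xi$ is orthogonal to the ascending manifold.

The next lemma uses a compactness argument of Sacker and Sell (1974) and Mañé (1977).

**Lemma 10 (Uniform decay).** *Let $\Gamma$ be a closed set of pairs $(z,\xi)$ with $z\in\mathbb K$ and $|\xi|=1$, invariant under normalized forward transport. Suppose that no pair in $\Gamma$ is orthogonal to both an ascending and a descending manifold through $z$. Then there are $C,c>0$ such that*
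$$|\xi_z(t)|\le C\big(e^{-ct}+e^{-c(t_1-t)}|\xi_z(t_1)|\big)\qquad\text{for }(z,\xi)\in\Gamma,\ 0\le t\le t_1 .$$
*In particular, $|\xi_z(t)|\le Ce^{-ct}$ for those pairs in $\Gamma$ that are orthogonal to the descending manifold.*

*Proof.* There is $T$ such that $\max_{[0,2T]}|\xi_z|\ge2|\xi_z(T)|$ throughout $\Gamma$. If not, take a counterexample for each $T=n$ and transport it to time $n$. A limit of the normalized pairs lies in $\Gamma$, has its whole orbit in $\mathbb K$, and has transport bounded by $2$ on $\mathbb R$. This contradicts the hypothesis.

Start at time $t$. While the current time is at least $T$ from both $0$ and $t_1$, move by at most $T$ to a time at which $|\xi_z|$ has at least doubled. This stops after some number $n$ of moves, within $T$ of an endpoint $t_*\in\{0,t_1\}$. Then $(n+1)T\ge|t-t_*|$ and $|\xi_z(t_*)|\ge e^{-LT}2^n|\xi_z(t)|$, which proves the inequality. For the last claim, let $t_1\to\infty$. ∎

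**Proof of Theorem 3.**

**Part (a).** Let $\Gamma$ be the closure of the set of normal pairs over $S\cap\mathbb K$. The descending manifold through a point of $S\cap\mathbb K$ lies in $S$, so normals are orthogonal to it. If the stated condition holds, Lemma 10 gives $\kappa(f)\le C/c$.

Conversely, let $\kappa(f)<k<\infty$. The bound of Lemma 5(ii) extends to $\Gamma$ by continuity. If $(z,\xi)\in\Gamma$ and $z$ lies on an ascending manifold, then the normalized backward transports also lie in $\Gamma$. So $|\xi_z(-t)|\ge e^{t/k}/(Lk)$ for $t\ge0$, and $\xi$ is not orthogonal to that manifold.

**Part (b).** Let $f$ be Morse-Smale. Then Lemma 10 applies to the set of all unit pairs over $\mathbb K$. To prove (N), it therefore suffices to show that every blocked vector is orthogonal to the descending manifold.

Let $z^0\in S\cap\mathbb K$; by Lemma 5 we may take it interior to $\mathbb K$. Suppose that $\nu$ is a unit vector with $\nu\cdot u_0>0$ for some $u_0$ tangent to the descending manifold at $z^0$. We show that $\nu$ is free.

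By Lemma 10, choose $T$ such that
$$|\xi_z(T)|\le\tfrac14\big(|\xi|+|\xi_z(2T)|\big)\qquad\text{for all }z\in\mathbb K,\ \xi\in\mathbb R^d.\tag{9}$$
Put $F=\varphi_T$, $z_i=F^i(z)$ and $A_i=DF(z_i)$. On square-summable sequences in $\mathbb R^d$, define $(\mathcal L_zv)_i=v_{i+1}-A_iv_i$ for $i\ge0$. Its adjoint sends $(\xi_1,\xi_2,\dots)$ to the sequence $\eta_i=\xi_i-A_i^\top\xi_{i+1}$, $i\ge0$, where $\xi_0=0$. By (9), for $i\ge1$,
$$|\xi_i|\le\tfrac14\big(|A_{i-1}^\top\xi_i|+|A_i^{-\top}\xi_i|\big)\le\tfrac14\big(|\xi_{i-1}|+|\xi_{i+1}|\big)+C\big(|\eta_{i-1}|+|\eta_i|\big).$$
Hence $\|\xi\|\le4C\|\eta\|$ in $\ell^2$. So $R_z=\mathcal L_z^*(\mathcal L_z\mathcal L_z^*)^{-1}$ is a right inverse of $\mathcal L_z$, bounded uniformly in $z\in\mathbb K$. By dominated convergence, $\mathcal L_z$ and $\mathcal L_z^*$ are strongly continuous in $z$. By the uniform bounds, so is $R_z$.

The sequence $u=(DF^i(z^0)u_0)_{i\ge0}$ is square-summable and satisfies $\mathcal L_{z^0}u=0$. Thus $u^z=u-R_z\mathcal L_zu$ lies in the kernel of $\mathcal L_z$, is continuous in $z$, and equals $u$ at $z^0$. Let
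$$Q_z(v)_i=F(z_i+v_i)-F(z_i)-A_iv_i .$$
This map is continuous in $(z,v)$, and $\|Q_z(v)-Q_z(v')\|\le C(\|v\|+\|v'\|)\|v-v'\|$. For small $s$, the contraction principle gives a solution of
$$v=su^z+R_zQ_z(v)$$
that is continuous in $(z,s)$ and satisfies $v=su^z+O(s^2)$.

Applying $\mathcal L_z$ shows that $(z_i+v_i)$ is an orbit of $F$. Since $v_i\to0$, it has the same limit as $(z_i)$. So $z+v_0\in S$ whenever $z\in S$ is near $z^0$. After rescaling $s$, the map $\Theta(z,s)=z+v_0$ satisfies (3) for $\nu$. This proves (N).

Now assume (D). If $\xi$ is orthogonal to a descending manifold, so is its transport. Hence $\frac d{dt}|\xi_z|^2\le-2H_{\min}|\xi_z|^2$ while the orbit is in $\mathbb K$. On an ascending manifold, a nonzero transport of this kind is unbounded as $t\to-\infty$. So no nonzero vector is orthogonal to both manifolds, and $f$ is Morse-Smale. Blocked vectors are then orthogonal to the descending manifolds, which gives $\kappa^*(f)\le\int_0^\infty e^{-H_{\min}t}dt=1/H_{\min}$.

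**Part (c).** Sufficiency follows from (b) and Theorem 2. If $d=2$ and $f$ is not Morse-Smale, some noncritical $z\in S$ lies on a flow line joining two saddles. The set $S\cap\mathbb K$ has measure zero, so there are points outside $S$ tending to $z$. Their nearest points in $S$ yield a limiting normal $\xi$ at $z$. By Lemma 5, $\xi$ is orthogonal to $g(z)$, which spans the tangent line of the ascending manifold. So $\kappa(f)=\infty$ by (a), and (1) fails by Theorem 1(b). ∎
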